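# How Long Do Two Communities Keep Their Sides in Gossip Opinion Dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents in two equal communities who average their opinions in random pairs, with no stubborn agents. Interactions within a community are $\rho>1$ times as frequent as interactions across. The initial opinions are bounded, and the two community averages are separated. In expectation, the community that starts higher stays higher forever. We show that the actual order reverses, and we determine when, counting time in updates per agent. For fixed $\rho>3$, reversals occur on the scale $n^{\kappa-1}$, where $\kappa>3$ solves $\kappa=(1+\rho)(1-2^{1-\kappa})$. On this scale the sign of the opinion gap converges, in finite-dimensional distributions, to a two-state Markov chain whose rate we identify. For $1<\rho<3$, the first reversal takes logarithmic time and has an explicit limit law. Both results hold on the weighted complete graph and on stochastic block models whose degree grows faster than every power of $\log n$, with the gap measured along the second Laplacian eigenvector. For $\rho=3$, on the weighted complete graph, the first reversal time divided by $\sqrt n$ converges to a hitting time of a jump diffusion driven by a $3/2$-stable process.

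## I. Introduction

Averaging shrinks all differences of opinion, but it need not erase the information about who stands on which side. In the DeGroot model, the centered opinions generically line up along the second eigenvector of the network [1]. Scale-invariant measures of polarization are built on this fact [2]. On a network with two communities, it means that one community stays above the average and the other stays below.

Xing and Johansson [3] proved a sign property of this kind for the *expected* states of the gossip model. Without stubborn agents, and with opinions centered at their average, their time window has no upper end. Their simulations suggest that the actual states behave similarly at an early stage. This paper determines how long the actual communities keep their sides.

### A. Related Work

The closest results on actual states use second moments. The companion paper [4] shows that most opinions lie near their community average during an early window, provided that the links within communities are sufficiently dominant. Becchetti et al. [5] recover communities from the signs of the states when the cut is sparse. For denser cuts they control a lazy variant over a window of order $n^2$ steps. These papers give intervals during which the pattern is present. They do not determine when it reverses.

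A separate literature treats mixing of the averaging process. It includes cutoff on the complete graph [6] and on random regular graphs [7], [8], where averaging can be slower than the random walk. In kinetic theory, averaging on the complete graph is an inelastic Maxwell model. Its moment exponents were found in [9] and its self-similar profile in [10]. The divergence of its rescaled energy fluctuations was observed in [11]. The tree representation used below is standard for such equations [12].

We borrow two further ideas. Power tails of distributional fixed points come from Goldie's implicit renewal theory [13], in the branching form of [14]. The picture in which one exceptional particle changes a macroscopic quantity comes from noisy traveling waves [15], [16].

### B. Contribution

We obtain a limit theorem for every fixed ratio $\rho>1$.

| Ratio | Reversal time in gossip steps | Limit |
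|---|---|---|
| $\rho>3$ | order $n^{\kappa}$, with $\kappa>3$ | two-state Markov chain (Theorem 1) |
| $1<\rho<3$ | order $n\log n$ | logarithm of a Brownian hitting time (Theorem 2) |
| $\rho=3$ | order $n^{3/2}$ | hitting time of a jump diffusion (Theorem 3) |

All three results concern equal communities without stubborn agents. Theorems 1 and 2 cover the graphs of Assumption 1, which include stochastic block models (SBMs) of superpolylogarithmic degree. Theorem 3 is proved for the weighted complete graph only.

Theorem 1 is the main result. Its exponent is the tail index of the rescaled opinions, which first and second moments do not detect. The proof computes the reversal probability of the $n$-agent system over a short interval up to a factor $1+o(1)$. It then shows that polynomially many such intervals act independently.

### C. Outline

Section II defines the model. Section III states the results, and Section IV proves them. Section V evaluates the constants in an example.

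**Notation.** For $x,y\in\mathbb R^n$, put $\langle x,y\rangle=x^Ty/n$, $M_q(x)=n^{-1}\sum_i|x_i|^q$, and $\|x\|_q=M_q(x)^{1/q}$. The Euclidean norm is $|x|$, the spectral norm of a matrix is $\|\cdot\|$, and $\mathbb I$ denotes an indicator. A sequence is *negligible* if it is $o(\log^{-K}n)$ for every $K$. The symbol $\eta$ denotes a negligible sequence, and $c,C$ denote positive constants independent of $n$. All three may change from line to line. Convergence in distribution is written $\Rightarrow$.

## II. Problem Formulation

Let $n$ be even, and give the agents labels $\sigma_i\in\{\pm1\}$ with $\sum_i\sigma_i=0$. Let $P$ be a symmetric nonnegative matrix with zero diagonal. Each pair $\{i,j\}$ has an independent Poisson clock of rate $P_{ij}$. When it rings, $X_i$ and $X_j$ are both replaced by $(X_i+X_j)/2$. The average opinion $\bar X$ is conserved. Observed at the rings, this process is the model of [3] without stubborn agents.

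Fix $\rho>1$ and define
$$\varepsilon=\frac1{1+\rho},\quad \lambda=1-2\varepsilon,\quad \bar P=\frac{\mathbf 1\mathbf 1^T+\lambda\sigma\sigma^T}{n},\quad L=\frac{\operatorname{diag}(P\mathbf 1)-P}{2}.$$
The *block graph* has $P_{ij}=\bar P_{ij}$ for $i\ne j$. It is the weighted complete graph of [3], with $\rho=l_s^{(r)}/l_d^{(r)}$.

**Assumption 1.** There is a negligible sequence $\delta=\delta_n$ such that the following hold.

1. $\|P-\bar P\|\le\delta$.
2. The total rate from each agent to its own community is within $\delta$ of $1-\varepsilon$. Its total rate to the other community is within $\delta$ of $\varepsilon$.
3. $L$ has an eigenvector $\xi$ with $\|\xi\|_2=1$ and $\|\xi-\sigma\|_\infty\le\delta$.
4. $X(0)$ is deterministic, $\|X(0)\|_\infty\le C$, and $\langle\sigma,X(0)\rangle\ge c$.

The eigenvalue of $\xi$ is $\varepsilon_n=\varepsilon+O(\delta)$, so $\xi\perp\mathbf 1$ for large $n$. Define the *gap* and the *first reversal time* by
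$$\Gamma(t)=\langle\xi,X(t)\rangle,\qquad \tau=\inf\{t:\Gamma(t)<0\}.$$

**Remark 1.** The block graph satisfies conditions 1–3 with $\xi=\sigma$. There $\Gamma$ is half the difference between the community averages. In general, the agents enter these averages with weights $1+O(\delta)$. One unit of time corresponds to $(1+o(1))n/2$ gossip steps. The expected gap is $e^{-\varepsilon_nt}\Gamma(0)$, which is positive at all times.

**Problem.** Find the time scale on which $\Gamma$ changes sign, and the limit law on that scale.

## III. Main Results

Put
$$\varphi(q)=q\min\{\varepsilon,\tfrac14\}+2^{1-q}-1,\qquad h_q(a,b)=|a+b|^q-|a|^q-|b|^q .$$
Suppose first that $\rho>3$, that is, $\varepsilon<1/4$. The convex function $\varphi$ is negative at $2$ and $3$. It therefore has a unique zero $\kappa>3$, with $\varphi<0$ on $[2,\kappa)$ and $\varphi'(\kappa)>0$.

Let $W$ be the solution with mean one and finite variance of
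$$W\overset d=e^{\varepsilon\mathsf E}\,\frac{W_1+\chi W_2}{2}.\tag{1}$$
Here $W_1,W_2$ are copies of $W$, $\mathsf E$ is standard exponential, and $\chi$ is a random sign with $\mathbb P(\chi=-1)=\varepsilon$. The four variables are independent. Define
$$J=2^{-\kappa}\,\mathbb E\,h_\kappa(W_1,\chi W_2),\qquad r=\frac{J^2}{2\kappa(\varepsilon-2^{1-\kappa}\log2)}.\tag{2}$$
Lemma 1 shows that $W$ is well defined and that $0<J<\infty$.

**Theorem 1.** *Suppose that Assumption 1 holds and $\rho>3$.*

*(i) As $n\to\infty$, the process $\big(\operatorname{sgn}\Gamma(sn^{\kappa-1})\big)_{s\ge0}$ converges in finite-dimensional distributions to $\big((-1)^{\Pi(s)}\big)_{s\ge0}$, where $\Pi$ is a Poisson process of rate $r$. In particular,*
$$\mathbb P\big(\Gamma(sn^{\kappa-1})>0\big)\to\tfrac12(1+e^{-2rs}).$$

*(ii) For all $s>0$,*
$$\limsup_n\mathbb P(\tau\le sn^{\kappa-1})\le Cs,\qquad \limsup_n\mathbb P(\tau>sn^{\kappa-1})\le e^{-rs}.$$

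*(iii) Let $t=sn^{\kappa-1}$ with $s>0$ fixed. In each community, the empirical law of $\sigma_i(X_i(t)-\bar X)/\Gamma(t)$ converges weakly, in probability, to the law of $W$.*

**Remark 2.** By (iii), the two communities exchange their rescaled histograms at a reversal. The theorem concerns relative positions, since the absolute differences are extremely small at these times. The rate $r$ counts lasting reversals. The time $\tau$ also detects brief crossings of zero, and (ii) gives only its order.

**Remark 3.** The exponent has a simple heuristic explanation. An agent that interacts unusually rarely keeps an old opinion while the others contract. Once its deviation is $n$ times the gap, it outweighs a whole community. Since $W$ has tail index $\kappa$, such agents appear at a rate of order $n\cdot n^{-\kappa}$.

For weaker communities, ordinary fluctuations reverse the order much sooner.

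**Theorem 2.** *Suppose that Assumption 1 holds and $1<\rho<3$. Put*
$$\beta=2\varepsilon-\frac12,\qquad v_n=\frac{\|X(0)-\bar X\mathbf 1\|_2^2}{\Gamma(0)^2}+\frac{\lambda}{2\beta}.$$
*Then, with $\mathcal N$ standard normal,*
$$\beta\tau-\log\frac{\beta n}{\varepsilon v_n}\ \Rightarrow\ -\log\mathcal N^2 .$$

At $\rho=3$, ordinary fluctuations and exceptional agents both contribute. Let $B$ be a Brownian motion. Let $\Xi$ be an independent spectrally positive stable process with
$$\mathbb Ee^{-\theta\Xi(s)}=e^{c_1s\theta^{3/2}},\qquad c_1=\frac{2^{3/2}(1-\log2)}{3\pi}.$$

**Theorem 3.** *Consider the block graph with $\rho=3$, and let $X(0)$ satisfy condition 4 of Assumption 1. The system*
$$dm=\tfrac12\sqrt S\,dB,\qquad dS=\tfrac14m^2\,ds+S_-\,d\Xi,\qquad m(0)=1,\quad S(0)=0\tag{3}$$
*has a unique solution. The time $\tau_*=\inf\{s:m(s)=0\}$ is almost surely positive and finite, and $\tau/\sqrt n\Rightarrow\tau_*$.*

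**Remark 4.** As $\rho\downarrow3$, we have $\kappa\downarrow3$. In updates per agent, the exponent of the reversal time is thus $0$ below the threshold, $1/2$ at the threshold, and greater than $2$ above it.

The last result shows that Theorems 1 and 2 apply to a typical realization of an SBM.

**Proposition 1.** *Join each pair $\{i,j\}$ independently with probability $d\bar P_{ij}\le1$, and let $P$ be the adjacency matrix divided by $d$. If $1/d$ is negligible, then conditions 1–3 of Assumption 1 hold with probability tending to one, with $\delta=C\sqrt{\log n/d}$.*

## IV. Proofs

### A. Preliminaries

Throughout, $n$ is large, $T_0=\log^2n$, and $T=\log^6n$. Let $\gamma=\varepsilon_n$ if $\rho>3$, and $\gamma=1/4$ otherwise. Set
$$x(t)=e^{\gamma t}\,\frac{X(t)-\bar X\mathbf 1}{\Gamma(0)},\qquad m(x)=\langle\xi,x\rangle .$$
We write $m(t)$ and $M_q(t)$ for the values at $x(t)$. Thus $m(t)$ has the sign of $\Gamma(t)$. The process $x$ is linear in its initial state and lives in $\mathcal H=\mathbf 1^\perp$. Its generator is
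$$\mathcal LF(x)=\gamma\,x\cdot\nabla F(x)+\tfrac12\sum_{i,j}P_{ij}\,[F(x^{ij})-F(x)],$$
where $x^{ij}$ is $x$ with coordinates $i,j$ averaged. An initial state in $\mathcal H$ is *standard* if $m(x)=1$ and $\|x\|_\infty\le C$. Both $x(0)$ and $\xi$ are standard.

*Drifts.* The $\ell^1$ and $\ell^\infty$ operator norms of $P-\bar P$ are at most $3$. By Riesz–Thorin interpolation, its $\ell^q$ operator norm is negligible for each fixed $q\in(1,\infty)$. Hence, for nonnegative vectors $a,b$ and for $x\in\mathcal H$,
$$\langle a,Pb\rangle\le2\|a\|_1\|b\|_1+\eta\|a\|_{q/(q-1)}\|b\|_q,\qquad \|Px-\lambda m\sigma\|_q\le\eta\|x\|_q .\tag{4}$$
Put $H_q(x)=n^{-1}\sum_{i,j}P_{ij}h_q(x_i,x_j)$. Direct computation gives
$$\mathcal Lm=(\gamma-\varepsilon_n)m,\qquad \mathcal LM_q=(\varphi(q)+O(\delta))M_q+2^{-q}H_q .$$
Since $|h_q(a,b)|\le C(|a|^{q-1}|b|+|a||b|^{q-1})$, (4) yields
$$\mathcal LM_2=(\varphi(2)+O(\eta))M_2+\tfrac\lambda2m^2,\tag{5}$$
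$$\mathcal LM_q\le(\varphi(q)+\eta)M_q+CM_{q-1}M_1\qquad(q>2).\tag{6}$$

*Martingales.* Let $N_1$ be the martingale part of $m$, and let $N_q$ be that of $M_q$ for $q\ge2$. An interaction changes $m$ by $-(\xi_i-\xi_j)(x_i-x_j)/(2n)$. The predictable bracket of $N_1$ therefore satisfies
$$\frac{d\langle N_1\rangle}{dt}=\frac{\varepsilon}{n}\big(M_2+m^2+O(\delta M_2)\big).\tag{7}$$
The jumps of $N_q$ are at most $C(|x_i|^q+|x_j|^q)/n$. For a compensated jump martingale $N$, write $N^*$ for the running maximum of $|N|$. The Burkholder–Rosenthal inequality states that
$$\mathbb E(N^*)^l\le C\,\mathbb E\sum|\Delta N|^l+C\,\mathbb I_{[l>2]}\,\mathbb E\langle N\rangle^{l/2},\qquad l>1.$$
Take $l=p/q>1$ and $D=\sup_{u\le t}\mathbb EM_p(u)$. For $N_q$, the two terms are at most $Ctn^{1-l}D$ and $C(t/n)^{l/2}D$. Consequently,
$$\mathbb E\,N_q^*(t)^{p/q}\le n^{-c}\sup_{u\le t}\mathbb EM_p(u),\qquad t\le2T.\tag{8}$$

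*The tree.* Start with one particle labeled $+1$, and let every particle split in two at rate one. One child inherits the label. The other multiplies it by an independent copy of $\chi$. A particle $v$ of generation $|v|$ alive at time $t$ has label $\chi_v$ and weight $w_v=2^{-|v|}e^{t\min\{\varepsilon,1/4\}}$. Then $\mathbb E\sum_vw_v^q=e^{\varphi(q)t}$.

Fix $t$, and trace the interactions of agent $i$ backward from time $t$. Each traced agent meets a partner at rate $1+O(\delta)$. The partner lies in the other community with probability $\varepsilon+O(\delta)$. Since $\max P_{ij}\le\delta+2/n$, the probability that an agent is encountered twice tends to zero. So there is a coupling under which, with probability $1-o(1)$,
$$x_i(t)=(1+o(1))\sum_vw_v\,x_{i(v)}(0),\qquad\sigma_{i(v)}=\sigma_i\chi_v.\tag{9}$$
Two distinct agents can be coupled with independent trees in the same way, uniformly in the agents. On the block graph, the $i(v)$ can also be taken independent and uniform in their communities.

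### B. Proof of Theorem 1

Here $\rho>3$, so $m$ is a martingale. Lemmas 1–3 describe typical states. Lemmas 4–7 lead to the reversal probability over one interval of length $T$.

**Lemma 1.** *Equation (1) has a unique solution with mean one and finite variance. It is the limit of $W(t)=\sum_vw_v\chi_v$. Moreover, $0<J<\infty$, and*
$$z^\kappa\,\mathbb P(\pm W>z)\to c_*:=\frac{J}{2\kappa\varphi'(\kappa)}\qquad(z\to\infty).\tag{10}$$
*For every $F\in C^1$ with bounded derivative,*
$$\mathbb E\Big[\varepsilon WF'(W)+F\Big(\frac{W_1+\chi W_2}2\Big)-F(W)\Big]=0.\tag{11}$$

*Proof.* The process $W(t)$ is a martingale of mean one. Conditioning on the first split shows that $a_q(t)=\mathbb E|W(t)|^q$ satisfies
$$a_q'=\varphi(q)a_q+2^{-q}\,\mathbb Eh_q(W_1(t),\chi W_2(t)).$$
Thus $a_2'=\varphi(2)a_2+\lambda/2$, and $a_q'\le\varphi(q)a_q+Ca_q^{1-1/q}a_2^{1/2}$ for $q>2$. Hence $W(t)$ is bounded in $L^q$ for every $q<\kappa$, and its limit solves (1).

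Put $C_1=e^{\varepsilon\mathsf E}/2$ and $C_2=\chi C_1$. Since $\mathbb E(C_1^2+C_2^2)=1/(2\lambda)<1$, the right side of (1) contracts the quadratic Wasserstein distance between laws of mean one. This proves uniqueness. Integration by parts in $\mathsf E$ gives (11).

For the tails we use [14, Theorem 3.4(b)], in the following form. Suppose that $\log|C_1|$ is nonlattice, $\mathbb P(C_2<0)>0$, $\sum_j\mathbb E|C_j|^\kappa=1$, and $\mu=\sum_j\mathbb E|C_j|^\kappa\log|C_j|>0$. Let $W$ be independent of the weights, with finite moments of all orders below $\kappa$. If
$$\int_0^\infty\Big|\mathbb P(\pm W>z)-\sum_j\mathbb P(\pm C_jW>z)\Big|z^{\kappa-1}dz<\infty$$
for both signs, then both limits in (10) exist and equal
$$\frac1{2\mu}\int_0^\infty\Big(\mathbb P(|W|>z)-\sum_j\mathbb P(|C_jW|>z)\Big)z^{\kappa-1}dz .$$
In our case $\mathbb EC_1^\kappa=1/2$ and $\mu=2^{\kappa-1}\varphi'(\kappa)$. The integrability condition follows from (1) and the bound
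$$\int_0^\infty\big|\mathbb I_{[a+b>z]}-\mathbb I_{[a>z]}-\mathbb I_{[b>z]}\big|z^{\kappa-1}dz\le C(|a|^{\kappa-1}|b|+|a||b|^{\kappa-1}).$$
The same expression bounds $|h_\kappa|$, so $J$ is finite. The limit equals $\mathbb Eh_\kappa(C_1W_1,C_2W_2)/(2\kappa\mu)=c_*$.

It remains to prove $J>0$. The second child's label can be generated by copying its parent with probability $\lambda$, and drawing a fresh uniform sign otherwise. In this construction, changing the root label to $-1$ can only decrease the labels. So $W$ stochastically dominates $-W$, and $\Delta_W(u):=\mathbb P(W>u)-\mathbb P(W<-u)\ge0$.

Split $h_\kappa(a,b)$ into its even and odd parts in $b$. The even part is positive when $ab\ne0$, because $\kappa>2$. The odd part is
$$\operatorname{sgn}(ab)\int_0^{|a|}\!\!\int_0^{|b|}k(u,v)\,dv\,du,\qquad k(u,v)=\tfrac{\kappa(\kappa-1)}2\big(|u+v|^{\kappa-2}+|u-v|^{\kappa-2}\big).$$
Its expectation at $(W_1,\chi W_2)$ is $\lambda\iint_{u,v>0}k(u,v)\Delta_W(u)\Delta_W(v)\,du\,dv\ge0$. ∎

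**Lemma 2.** *Let $q=\kappa-1/2$. From a standard state, there is a random variable $\zeta\ge0$ with $\mathbb E\zeta^\kappa\to0$ such that, for all $t\le2T$,*
$$|m(t)-1|\le\zeta,\qquad\|x(t)\|_q\le C+\zeta,\qquad\mathbb EM_\kappa(t)\le C(1+t).$$

*Proof.* By (5), (6), and Young's inequality,
$$\mathcal LM_2\le-cM_2+m^2,\qquad \mathcal LM_q\le-cM_q+CM_2^{q/2}.$$
Integrating these inequalities along a path gives the first two bounds, with $\zeta=C[N_1^*+(N_2^*)^{1/2}+(N_q^*)^{1/q}]$ evaluated at $2T$. Let $D=\sup_{t\le2T}\mathbb EM_\kappa(t)$, which is finite for each $n$. By (8), $\mathbb E\zeta^\kappa\le n^{-c}D$. Since $\varphi(\kappa)=0$, (6) gives
$$\tfrac d{dt}\mathbb EM_\kappa\le\eta D+C(1+n^{-c}D).$$
Integration yields $D\le CT$. Substituting this bound proves the remaining claims. ∎

Put $b_{ij}=|x_i|^{\kappa-1}|x_j|+|x_i||x_j|^{\kappa-1}$. Apply (4), and treat the events $\zeta\le1$ and $\zeta>1$ separately. For $A\ge1$, Lemma 2 then gives
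$$\limsup_n\sup_{t\le2T}\mathbb E\,\frac1n\sum_{i,j}P_{ij}b_{ij}\,\mathbb I_{[\max(|x_i|,|x_j|)>A]}\le CA^{-1/2}.\tag{12}$$
In particular, $\mathbb E|H_\kappa(x(t))|\le C$ for $t\le2T$.

**Lemma 3.** *Start from a standard state, and let $t=t(n)\to\infty$ with $t\le2T$. In each community, the empirical law of $\sigma_ix_i(t)$ converges in probability to the law of $W$. Also, $2^{-\kappa}\mathbb EH_\kappa(x(t))\to J$.*

*Proof.* Fix $u$, and write $x(t-u)=m(t-u)\xi+y$ with $m(y)=0$. By Lemma 2, $m(t-u)\to1$ in probability, and $\|y\|_2\le C$ with probability tending to one. We evolve the two parts separately for time $u$.

By (5) and (7), the image of $y$ has expected squared norm at most $(e^{-cu}+o(1))\|y\|_2^2$. By (9), applied to one agent and to two agents, the image of $\xi$, multiplied by the labels, has the law of $W(u)$ as its limiting empirical law. Letting $u\to\infty$ proves the first claim.

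Consider the measure with mass $P_{ij}/n$ at $(\sigma_ix_i,\sigma_ix_j)$. On bounded product test functions, and on each pair of communities, condition 1 lets us replace $P$ by $\bar P$. This measure therefore converges in probability to the law of $(W_1,\chi W_2)$. Now (12) proves the second claim. ∎

We next bound the probability of an atypical state. Put $u_i=|x_i|/n$. Choose $p\in(1,2)$ close to $2$, and large constants $K,k$. Define
$$U=\sum_iu_i^p,\qquad V=|m-1|^p+KU,\qquad g(v)=v^k(1+v)^{2/p-k}.$$

**Lemma 4.** *From a standard state, for $t\le2T$ and fixed $a>0$,*
$$\mathbb Eg(V(t))\le C(1+t)^2n^{1-\kappa},\qquad\mathbb P\Big(\sup_{u\le t}V(u)>a\Big)\le C_a(1+t)^2n^{1-\kappa}.$$

*Proof.* We use the inequality
$$|y+z|^p\le|y|^p+p\operatorname{sgn}(y)|y|^{p-1}z+2^{2-p}|z|^p .$$
Since $m$ is a martingale, it gives $\mathcal L|m-1|^p\le CU$. Together with (4), it also gives
$$\mathcal LM_p\le\big[p\varepsilon-1+2^{-p}(1+2^{2-p})+\eta\big]M_p+C|m|M_p^{1-1/p}.$$
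Apart from $\eta$, the bracket tends to $2\varepsilon-1/2<0$ as $p\uparrow2$. Thus $\mathcal LU\le-cU+Cn^{1-p}|m|^p$. For large $K$,
$$\mathcal LV\le-U+Cn^{1-p}(1+V).$$

Consider a jump at $\{i,j\}$, and put $z=u_i+u_j$. Then $z^p\le CV$ and $|\Delta V|\le CV^{1-1/p}z\le CV$. The function $g'$ is comparable to $g(v)/v$, and $|g''(v)|\le Cg(v)/v^2$. Hence
$$g(V+\Delta V)-g(V)-g'(V)\Delta V\le Cg(V)(z^p/V)^{2/p}.$$
If $z^p\le\theta V$, the right side is at most $C\theta^{2/p-1}g'(V)z^p$. For a small fixed $\theta$, the sum of these terms against the rates is at most $g'(V)U$. If $z^p>\theta V$, the right side is at most $Cg(z^p)\le Cz^\kappa$, since $2\le\kappa\le pk$. Therefore
$$\mathcal Lg(V)\le Cn^{1-p}(1+V)g'(V)+Cn^{1-\kappa}M_\kappa .$$
The first term is at most $n^{-c}g(V)$ when $V\ge n^{(1-p)/2}$. Otherwise it is at most $n^{-\kappa}$, for large $k$. Likewise, $g(V(0))\le n^{-\kappa}$. Lemma 2 and Gronwall's inequality give the first bound. Stopping when $V$ exceeds $a$ gives the second. ∎

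The sharp estimate uses a Lindeberg-type comparison, in which each agent is assigned an independent future influence. Let $W_1,\dots,W_n$ be copies of $W$, independent of each other and of the process. Put
$$Y_i=\xi_iW_i,\qquad Z(x)=\langle x,Y\rangle .$$
Then $\mathbb E[Z\mid x]=m(x)$.

For independent centered variables $\Theta_i$ of total variance $v$, the Fuk–Nagaev inequality [17, Chapter 2] states that
$$\mathbb P\Big(\Big|\sum_i\Theta_i\Big|>z\Big)\le\sum_i\mathbb P(|\Theta_i|\ge z/k)+2(ekv/z^2)^k.\tag{13}$$
Let $R$ be $Z$ with at most two summands removed. Given $x$, its mean is within $CV^{1/p}$ of $1$, and its variance is at most $CV^{2/p}$. By (10) and (13), for fixed $a>0$,
$$\mathbb P(|R-1|>a\mid x)\le C_a\Psi,\qquad\Psi:=\min\Big\{1,\ g(V)+\sum_iu_i^\kappa\Big\}.\tag{14}$$
Here (13) is needed only for small $V$, since otherwise $\Psi$ is bounded below. Lemmas 2 and 4 give
$$\mathbb E\big[(1+V^{2/p})\Psi\big]\le C(1+t)^2n^{1-\kappa}\qquad\text{at each }t\le2T.\tag{15}$$

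**Lemma 5.** *Let $f\in C^2(\mathbb R)$ have bounded first and second derivatives, and vanish near $1$. From a standard state,*
$$\mathbb Ef(Z(x(T)))=\big(J\nu(f)+o(1)\big)Tn^{1-\kappa},\qquad\nu(f):=\kappa c_*\int_{\mathbb R}\frac{f(1+z)}{|z|^{\kappa+1}}\,dz .$$

*Proof.* Choose $a>0$ such that $f=0$ on $[1-2a,1+2a]$. Let $\Phi(x)=\mathbb E[f(Z)\mid x]$, and let $Y'$ be an independent copy of $Y$. Write $Z^{ij}=Z(x^{ij})$. Let $Z^{i\to j}$ be $Z$ with $Y_i$ replaced by $(Y_i+Y_j')/2$. Then
$$\mathcal L\Phi=\sum_iE_i+\tfrac12\sum_{i,j}P_{ij}D_{ij},$$
where
$$E_i=\mathbb E\Big[\varepsilon_n\frac{x_iY_i}nf'(Z)+\sum_jP_{ij}\big(f(Z^{i\to j})-f(Z)\big)\,\Big|\,x\Big],$$
$$D_{ij}=\mathbb E\big[f(Z^{ij})+f(Z)-f(Z^{i\to j})-f(Z^{j\to i})\,\big|\,x\big].$$

*Step 1: bounds on the individual terms.* For $E_i$, let $R$ be $Z$ without its $i$th summand. For $D_{ij}$, remove the $i$th and $j$th summands. Condition also on $R$. Both expressions vanish for affine $f$. For $D_{ij}$ this follows by taking means, and for $E_i$ it is the equation $L\xi=\varepsilon_n\xi$. We may therefore replace $f(R+z)$ by
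$$F(z)=f(R+z)-f(R)-f'(R)z .$$
With $I_R=\mathbb I_{[|R-1|>a]}$, this function satisfies
$$F(0)=F'(0)=0,\qquad|F''(z)|\le C\big(I_R+\mathbb I_{[|z|>a]}\big).\tag{16}$$
If $\Sigma$ is a sum of at most four copies of $|W|$, then (10) gives
$$\mathbb E[\Sigma^2\,\mathbb I_{[u\Sigma>c]}]\le Cu^{\kappa-2}\qquad(u>0).\tag{17}$$

In $E_i$, replace $\xi$ by $\sigma$, $\varepsilon_n$ by $\varepsilon$, and the two total rates by $1-\varepsilon$ and $\varepsilon$. The result is zero by (11). Each replacement is of size $O(\delta)$. Hence (14), (16), and (17) give
$$|E_i|\le C\delta(\Psi u_i^2+u_i^\kappa).$$
Given $R$, the expectation defining $D_{ij}$ is zero if $x_i=0$ or $x_j=0$. Differentiate it in the variable of smaller modulus, and integrate from zero. By (16) and (17), its absolute value is at most
$$C\big(I_Ru_iu_j+n^{-\kappa}b_{ij}\big).\tag{18}$$
When $I_R=1$, the bound $Cu_iu_j$ alone suffices, because $F''$ is bounded.

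*Step 2: the error terms.* We have $\sum_iu_i^2\le CV^{2/p}$. Since $p<2$, we also have
$$\sum_{i,j}P_{ij}u_iu_j\le\frac2n\Big(\sum_iu_i\Big)^2+\delta\sum_iu_i^2\le C(n^{1-2/p}+\delta)V^{2/p}\le\eta V^{2/p}.$$
By (14) and (15), the terms $E_i$ and the events $I_R=1$ contribute at most $\eta T^2n^{1-\kappa}=o(n^{1-\kappa})$ to $\mathbb E\mathcal L\Phi(x(t))$, uniformly in $t\le T$.

*Step 3: the main term.* Tails of independent regularly varying variables add. Hence (10) implies that
$$n^\kappa\,\mathbb Ef\Big(R_n+\frac1n\sum_{l\le4}\alpha_lW_l\Big)\to\nu(f)\sum_{l\le4}|\alpha_l|^\kappa$$
for deterministic $R_n\to1$, uniformly for bounded coefficients. To pass from tails to $f$, integrate against $f'$ and dominate by $C|z|^{-\kappa}\mathbb I_{[|z|>a]}$.

Apply this to the four terms of $D_{ij}$. For $|x_i|,|x_j|\le A$ and $R\to1$, their conditional expectation is
$$n^{-\kappa}\big(2^{1-\kappa}\nu(f)h_\kappa(x_i,x_j)+o(1)\big).$$
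By Lemma 2, with probability tending to one, $\mathbb E[(R-1)^2\mid x]=o(1)$ uniformly over these pairs. On $I_R=0$, (18) provides domination. The remaining pairs are controlled by (18) and (12). Letting $n\to\infty$ and then $A\to\infty$, we obtain
$$n^{\kappa-1}\,\mathbb E\mathcal L\Phi(x(t))=2^{-\kappa}\nu(f)\,\mathbb EH_\kappa(x(t))+o(1),$$
uniformly in $t\le T$.

Finally, integrating (13) over $z\ge2a$ gives $\Phi(x(0))=O(n^{1-\kappa})$. Dynkin's formula and Lemma 3 complete the proof. ∎

Let $G(s,t)$ be the random linear map on $\mathcal H$ that takes the state at time $s$ to the state at time $t$. The next lemma shows that it aligns any two states within time $T_0$. Its proof uses the exterior square, as is customary for products of random matrices [18].

**Lemma 6.** *Put $\Lambda=n^{\kappa+1}$ and $\omega=e^{-cT_0}$, with $c$ small. With probability $1-O(n^{-2\kappa})$, we have $\sup_{t\le2T}\|G(0,t)\|\le\Lambda$, and $G=G(0,T_0)$ satisfies*
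$$\|m(Gz)\,Gy-m(Gy)\,Gz\|_2\le\omega\|y\|_2\|z\|_2\qquad\text{for all }y,z\in\mathcal H.\tag{19}$$

*Proof.* For large $K$, (5) and (7) show that $F=m^2+KM_2/n$ satisfies $\mathcal LF\le KF/n$. Sum over an orthonormal basis of $\mathcal H$, and apply the maximal inequality for nonnegative supermartingales. The first assertion then fails with probability at most $Cn^2/\Lambda^2$.

For two solutions $y(t),z(t)$ with the same clocks, put $\Omega=(yz^T-zy^T)/n$ and $\hat\xi=\xi/\sqrt n$. Define
$$F_0=\tfrac12\operatorname{tr}(\Omega\Omega^T),\qquad w=\Omega\hat\xi,\qquad F_1=|w|^2 .$$
At time $T_0$, $F_1$ is the square of the left side of (19).

An interaction replaces $\Omega$ by $Q\Omega Q$, where $Q=I-ee^T$ and $e=(\mathbf e_i-\mathbf e_j)/\sqrt2$. Note that $\sum_{i<j}P_{ij}ee^T=L$. Since $\Omega$ is antisymmetric, the jumps are
$$\Delta F_0=-|\Omega e|^2,\qquad\Delta F_1=-(e^Tw)^2-2(e^T\hat\xi)\,w^T\Omega e+(e^T\hat\xi)^2|\Omega e|^2 .$$
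Here $(e^T\hat\xi)^2\le C/n$ and $w\perp\xi$. On $\mathcal H$, $L$ differs from $(I-\lambda\hat\xi\hat\xi^T)/2$ by $O(\delta)$. Summing the jumps and adding the rescaling term gives
$$\mathcal LF_0\le(4\varepsilon-1+\eta)F_0+\tfrac12F_1,\qquad\mathcal LF_1\le(2\varepsilon-\tfrac12)F_1+\eta F_0 .$$
For large $K$, $\mathbb E(F_0+KF_1)$ therefore decays at a fixed exponential rate. Sum over all pairs from an orthonormal basis and apply Markov's inequality. Since $T_0=\log^2n$, the failure probability is smaller than any power of $1/n$. ∎

**Lemma 7.** *Start from $\xi$. For each fixed $b<1$,*
$$\mathbb P(m(T)\le b)=\big(r(1-b)^{-\kappa}+o(1)\big)Tn^{1-\kappa}.$$
*Moreover, $\mathbb P(\inf_{t\le T}m(t)\le1/2)\le CTn^{1-\kappa}$.*

*Proof.* Approximate $\mathbb I_{[z\le b]}$ from above and below in Lemma 5. Since $r=Jc_*$, this proves the first formula with $Z(x(T))$ in place of $m(T)$.

Fix a small $a>0$, and let $z=G(T-T_0,T)\xi$. By Lemma 4, (14), and (15), both $m(z)$ and $Z(z)$ are within $a$ of $1$, except with probability $O(T_0^2n^{1-\kappa})$. By Lemma 6, except with probability $O(n^{-2\kappa})$,
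$$|m(z)Z(x(T))-m(T)Z(z)|\le\omega\Lambda\|Y\|_2\le1/n .$$
The last step uses Markov's inequality for $\|Y\|_2^2$. Since $T_0^2=o(T)$, it follows that
$$Z(x(T))=(1+O(a))\,m(T)+O(1/n)$$
outside an event of probability $o(Tn^{1-\kappa})$. Letting $a\downarrow0$ proves the first formula.

For the second, choose a nonnegative convex $f$ as in Lemma 5, with $f\ge1$ on $(-\infty,1/2]$. By the inequalities of Doob and Jensen, the probability is at most $\mathbb Ef(m(T))\le\mathbb Ef(Z(x(T)))$. ∎

*Completion of the proof.* Let $t_k=kT$. Using the same clocks as $x$, define
$$x^k(t)=G(t_k,t)\xi,\qquad z^k(t)=G(t_k-T_0,t)\xi,\qquad\mu_k=m(x^k(t_{k+1})),$$
with the convention $z^0=x$. The variables $\mu_k$ are independent and identically distributed.

Fix $s>0$ and a small $\theta>0$. Consider the event that the following hold for all $k\le sn^{\kappa-1}/T+1$.

- (a) Lemma 6 holds from each nonnegative starting time among $t_k$ and $t_k\pm T_0$.
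- (b) $m(x^k(t))$ and $m(z^k(t))$ lie in $[1/2,3/2]$ for $t\in[t_k,t_k+T_0]$.
- (c) $|\mu_k|\ge\theta$.

By Lemmas 6, 4, and 7, the respective failure probabilities are $o(1)$, $O(T_0^2/T)$, and $O(s\theta)+o(1)$.

On this event, we show by induction that $m(t_k)\ne0$ and
$$\|x(t_k)\|_2\le3\Lambda|m(t_k)|,\qquad\frac{m(t)}{m(t_k)}\in[\tfrac14,4]\quad\text{for }t\in[t_k,t_k+T_0].\tag{20}$$
For $k=0$, this follows from (b) and the initial condition. Suppose it holds for $k$. Apply (19) on $[t_k,t_k+T_0]$ to $x(t_k)$ and $\xi$, and then propagate forward. This gives
$$\Big\|\frac{x(t)}{m(t_k)}-\alpha_kx^k(t)\Big\|_2\le6\omega\Lambda^2\quad\text{for }t\in[t_k+T_0,t_{k+1}],\tag{21}$$
where
$$\alpha_k=\frac{m(t_k+T_0)}{m(t_k)\,m(x^k(t_k+T_0))}\in[\tfrac16,8].$$
Thus $m(t_{k+1})/m(t_k)$ has the sign of $\mu_k$, and its modulus is at least $\theta/7$. It follows that $\|x(t_{k+1}-T_0)\|_2\le21\Lambda^2|m(t_{k+1})|/\theta$. A second application of (19), now on $[t_{k+1}-T_0,t_{k+1}]$, gives
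$$\Big\|\frac{x(t)}{m(t_{k+1})}-\frac{z^{k+1}(t)}{m(z^{k+1}(t_{k+1}))}\Big\|_2\le\frac{42\,\omega\Lambda^3}\theta=o(1)\quad\text{for }t\in[t_{k+1},t_{k+2}].\tag{22}$$
Together with (a) and (b), this proves (20) for $k+1$. In particular,
$$\operatorname{sgn}m(t_k)=\prod_{j<k}\operatorname{sgn}\mu_j .$$

By Lemma 7, $\mathbb P(\mu_j<0)\sim rTn^{1-\kappa}$. The points $t_jn^{1-\kappa}$ with $\mu_j<0$ therefore converge to a Poisson process of rate $r$.

Now let $t$ be a fixed positive multiple of $n^{\kappa-1}$, and choose $k$ with $t\in[t_k,t_{k+1})$. The process $z^k$ has run for a time between $T_0$ and $2T$. By Lemma 2, $m(z^k(t))\to1$ in probability. Letting $\theta\downarrow0$ after $n\to\infty$, we conclude from (22) that $m(t)$ and $m(t_k)$ have the same sign with probability tending to one. We also get $\|x(t)/m(t)-z^k(t)\|_2\to0$ in probability. This proves (i), and Lemma 3 gives (iii).

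By (20) and (21), no reversal occurs before the first interval in which $\inf m(x^k)\le1/2$. Lemma 7 and a union bound give the first inequality in (ii). A reversal has occurred by the end of the first interval with $\mu_k<0$, which gives the second. ∎

### C. Proof of Theorem 2

Here $\gamma=1/4$ and $\varphi(2)=\varphi(3)=0$. We work on $[0,T_0]$. Variation of constants gives
$$m(t)=e^{-(\varepsilon_n-1/4)t}+O(N_1^*).$$
By (5), $\sup_tM_2\le C(1+T_0(N_1^*)^2+N_2^*)$. Let $D=\sup_{t\le T_0}\mathbb EM_3(t)$. Then (6) and (8) give
$$\tfrac d{dt}\mathbb EM_3\le\eta D+C(1+T_0^{3/2}n^{-c}D),$$
so $D\le CT_0$. By (8) again, $N_1^*$ and $N_2^*$ are $O(n^{-c})$ in probability. Substituting into (5), we find that, uniformly on $[0,T_0]$ and in probability,
$$M_2(t)=v_n-\frac\lambda{2\beta}e^{-\beta t}+o(1),\qquad m(t)^2=e^{-\beta t}+o(1).$$
The sequence $v_n$ is bounded above and away from zero.

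The process $\tilde m(t)=e^{(\varepsilon_n-1/4)t}m(t)$ is a martingale started at $1$. Define the deterministic time $t(u)$ by
$$\frac{\varepsilon v_n}{\beta n}\big(e^{\beta t(u)}-1\big)=u .$$
For fixed $u$, we have $t(u)=O(\log n)$. By (7), the bracket of $\tilde m$ at $t(u)$ tends to $u$ in probability. Moreover,
$$\mathbb E\sum_{t\le t(u)}|\Delta\tilde m(t)|^3\le Cn^{-2}e^{3\beta t(u)/2}D=O(T_0n^{-1/2}),$$
so the Lindeberg condition holds. The martingale functional central limit theorem [19, Chapter 7] gives $\tilde m(t(\cdot))\Rightarrow1+B$.

The first entrance time into $(-\infty,0)$ is almost surely a continuous functional at this limit, and it has the law of $\mathcal N^{-2}$. Hence $\varepsilon v_ne^{\beta\tau}/(\beta n)\Rightarrow\mathcal N^{-2}$. Taking logarithms proves the theorem. ∎

### D. Proof of Theorem 3

*Step 1: tightness.* On the block graph with $\rho=3$, we have exactly
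$$\mathcal Lm=0,\qquad\mathcal Lm^2=\frac{M_2+m^2}{4n},\qquad\mathcal LM_2=\frac{m^2}4 .$$
Put $y=n^{-1/4}x$ and $S=M_2(y)$, and use the time variable $s=t/\sqrt n$. Then $S$ is a submartingale with drift $m^2/4$, and $m$ is a martingale with bracket rate $(S+m^2/\sqrt n)/4$. By Gronwall's inequality, $\mathbb E(S+m^2)$ is bounded on bounded intervals, and $\mathbb ES(s)\le Cs+o(1)$ there.

The jumps of $m$ are at most $2n^{-1/4}\sqrt S$, and $\sup S$ is tight by Doob's inequality. So $m$ is tight in the Skorokhod topology, with continuous limits. By [20], nonnegative submartingales with bounded means are tight for convergence in Lebesgue measure. Their limits are càdlàg, and along a subsequence the finite-dimensional distributions converge outside a null set of times. Fix a joint limit point $(m,S)$. It starts from $(1,0)$.

Let $\varsigma$ be the first time at which $S$ reaches a large constant $A$. Then $\mathbb P(\varsigma\le s\sqrt n)\le C_s/A$. Take $p=11/4$, for which $\varphi(p)<0$. By (6) and Young's inequality, $\mathcal LM_p(y)\le-cM_p(y)+C_A$ before $\varsigma$. Hence
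$$\sup_t\mathbb E\big[M_p(y(t))\,\mathbb I_{[t<\varsigma]}\big]\le C_A.\tag{23}$$

*Step 2: a corrected test function.* Let $\ell(u)=(1+|u|)e^{-|u|}$. This is the characteristic function of the profile in [10], a symmetric variable $Y$ with density $2/(\pi(1+y^2)^2)$ and variance one. It satisfies
$$\tfrac14u\ell'(u)+\ell(u/2)^2-\ell(u)=0.\tag{24}$$
Fix $\theta>0$, and put $u_i=\sqrt{2\theta/n}\,y_i$ and $\Phi=\prod_i\ell(u_i)$. Before $\varsigma$,
$$U_3:=\sum_i|u_i|^3\le C_An^{-3/8}M_p(y),\qquad\Phi=e^{-\theta S}+O(U_3).$$
By (24), $\mathcal L\Phi=\frac12\Phi\sum_{i,j}\bar P_{ij}\,d(u_i,u_j)$, where
$$d(a,b)=\frac{\ell(\frac{a+b}2)^2}{\ell(a)\ell(b)}-\frac{\ell(a/2)^2}{\ell(a)}-\frac{\ell(b/2)^2}{\ell(b)}+1 .$$
To expand $d$, put
$$\alpha(a)=\frac{\ell(a/2)^2}{\ell(a)},\qquad \vartheta=2\log\frac{\ell((a+b)/2)}{\ell(a/2)\ell(b/2)} .$$
Then $d=(\alpha(a)-1)(\alpha(b)-1)+\alpha(a)\alpha(b)(e^\vartheta-1)$. The function $\log\ell(u)+u^2/2-|u|^3/3$ has derivative bounded by $|u|^3$. It follows that, for bounded $a,b$,
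$$d(a,b)=-\tfrac12ab+\tfrac1{12}h_3(a,b)+O\big(|ab|(a^2+b^2)\big).$$

Let $\psi\in C_c^\infty(\mathbb R)$. An interaction changes $\psi(m)$ by $O(n^{-1/4}(|u_i|+|u_j|))$, and it changes $\Phi$ by $O(u_i^2+u_j^2)$. Also, $\sum_iu_i=0$ and $\sum_i\sigma_iu_i=\sqrt{2\theta}\,n^{1/4}m$. The product rule and Taylor's formula give, before $\varsigma$,
$$\sqrt n\,\mathcal L(\psi\Phi)=\Phi\Big[\frac S8\psi''-\frac{\theta m^2}4\psi+\frac{(2\theta)^{3/2}}{24}\bar H\psi\Big]+O\big(n^{-1/4}+n^{1/4}U_3\big),\tag{25}$$
where $\bar H=n^{-1}\sum_{i,j}\bar P_{ij}h_3(y_i,y_j)$ and $|\bar H|\le C_A$. By (23), the error tends to zero in $L^1$.

*Step 3: the value of $\bar H$.* Fix $s>0$, and let $t=s\sqrt n$. We claim that, on $\{t<\varsigma\}$,
$$\bar H-\frac{8(1-\log2)}\pi S^{3/2}\to0\quad\text{in probability.}\tag{26}$$
Condition on the state at time $t-u$, with $u$ fixed. By (23), we may assume that its $p$th moment is bounded. Its community means are $\pm n^{-1/4}m=o(1)$. Write its community second moments as $S^\circ\pm S'$.

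By (9), $y_i(t)$ is asymptotically a sum of independent samples with weights $w_v$. Given the tree, this sum has mean $o(1)$ and variance
$$S^\circ\sum_vw_v^2+\sigma_iS'\sum_vw_v^2\chi_v+o(1).$$
As $u\to\infty$, $\mathbb E\sum_vw_v^p=e^{\varphi(p)u}\to0$. The process $\sum_vw_v^2\chi_v$ has linear drift with coefficient $-1/8$, and the split of $v$ changes it by at most $w_v^2$. By variation of constants and the Burkholder inequality, its $(p/2)$th moment is at most
$$Ce^{-cu}+C\int_0^ue^{-c(u-z)}e^{\varphi(p)z}\,dz\to0 .$$
By Lyapunov's central limit estimate, the conditional law of the sum is therefore close to a centered normal law of variance $S^\circ\sum_vw_v^2$.

The same approximation holds for $\sqrt{S^\circ}\sum_vw_vY_v$, where the $Y_v$ are independent copies of $Y$. This variable has the law of $\sqrt{S^\circ}\,Y$, because (24) makes $\prod_v\ell(zw_v)$ a martingale for every $z$. Now use (9) for two agents, and let $n\to\infty$ and then $u\to\infty$. In each community, the empirical law of $y_i(t)$ is approximated in probability by the law of $\sqrt{S^\circ}\,Y$.

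Since $p>2$ and $|h_3(a,b)|\le C(a^2|b|+|a|b^2)$, (23) extends this approximation to $S$ and $\bar H$. Hence $\bar H-S^{3/2}\,\mathbb Eh_3(Y_1,Y_2)\to0$ in probability on $\{t<\varsigma\}$.

To evaluate the expectation, use $|a|^3=\frac{12}\pi\int_0^\infty(\cos za-1+z^2a^2/2)z^{-4}dz$, the symmetry of $Y$, and $(1-\ell(z))/z^2=\int_0^1ae^{-za}da$. These give
$$\mathbb Eh_3(Y_1,Y_2)=\frac{12}\pi\int_0^\infty\frac{(1-\ell(z))^2}{z^4}dz=\frac{12}\pi\int_0^1\!\!\int_0^1\frac{ab}{a+b}\,da\,db=\frac{8(1-\log2)}\pi .$$
This proves (26).

*Step 4: identification of the limit.* For $F=\psi(m)e^{-\theta S}$, the generator $\mathcal A$ of (3) is
$$\mathcal AF=e^{-\theta S}\Big[\frac S8\psi''-\frac{\theta m^2}4\psi+c_1(\theta S)^{3/2}\psi\Big].$$
Both $F$ and $\mathcal AF$ are bounded and continuous. Insert (25) and (26) into Dynkin's formula stopped at $\varsigma$. Let $n\to\infty$, and then $A\to\infty$. For the limit point, $F-\int\mathcal AF\,ds$ is then a martingale. This holds first outside a null set of times, and then at all times by right continuity.

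Any smooth compactly supported function on $\mathbb R\times[0,\infty)$ has the form $e^{-S}f(m,e^{-S})$ with $f$ smooth. Approximate $f$ in $C^2$ by polynomials in its second argument. The corresponding values of $\mathcal A$ converge uniformly, so the martingale property extends to these functions. A solution of the martingale problem of a jump diffusion with locally bounded coefficients is a weak solution of its equation [21]. Thus the limit point solves (3).

Let $\mathcal E>0$ be the stochastic exponential of $\Xi$. Every solution, from any initial value, satisfies
$$S(s)=\mathcal E(s)\Big(S(0)+\frac14\int_0^s\frac{m(z)^2}{\mathcal E(z)}\,dz\Big).\tag{27}$$
Up to the exit of $\mathcal E$ from a compact subset of $(0,\infty)$, $\sqrt{S(s)}$ is therefore a Lipschitz functional of the path of $m$. Gronwall's inequality gives pathwise uniqueness, and hence uniqueness in law. So the whole sequence converges.

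*Step 5: the hitting time.* The limit $m$ is a Brownian motion started at $1$ and run with the clock $\mathcal C(s)=\frac14\int_0^sS$. By (27), this clock is strictly increasing. Hence $m$ takes negative values immediately after hitting zero. It follows that $\tau/\sqrt n\Rightarrow\tau_*$ in $(0,\infty]$.

The equations in (3) are invariant under $(m,S)\mapsto(am,a^2S)$. By the Markov property, finiteness of $\tau_*$ follows if, from $(1,S_0)$, zero is hit within a fixed time with a probability bounded below uniformly in $S_0\ge0$.

Choose $h>0$ such that $\mathcal E\in[1/2,2]$ on $[0,2h]$ with probability at least $1/2$, and condition on such a path of $\Xi$. Put $b=h^2/400$. With a fixed positive probability, the Brownian motion representing $m$ stays above $1/2$ until time $b$ and is negative at time $5b/4$. On this event there are two cases.

- If $\mathcal C(h)\le b$, then $m\ge1/2$ on $[0,h]$. By (27), $S\ge h/64$ on $[h,2h]$, so $\mathcal C(2h)\ge h^2/256$.
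- If $\mathcal C(h)>b$, then $S>4b/h$ somewhere in $[0,h]$. By (27), $S\ge b/h$ on $[h,2h]$, so $\mathcal C(2h)\ge b+b/4$.

In both cases $\mathcal C(2h)\ge5b/4$, so $m$ hits zero by time $2h$. ∎

### E. Proof of Proposition 1

Conditions 1 and 2 follow from the matrix and scalar Bernstein inequalities. They give $\|L-(I-\bar P)/2\|\le C\delta$. By the Davis–Kahan theorem, $L$ has a normalized eigenvector $\xi$ with $\|\xi-\sigma\|_2\le C\delta$.

For the entrywise bound we use the leave-one-out method of [22]. Let $L^{(i)}$ be the Laplacian obtained by replacing the edge weights at $i$ by their means. Let $\xi^{(i)}$ be its corresponding normalized eigenvector, with $\langle\xi^{(i)},\sigma\rangle\ge0$. This vector is independent of row $i$ of $\Delta=P-\bar P$.

We have $\|L-L^{(i)}\|\le C\delta$. Since $\sum_j|\Delta_{ij}|\le3$, we also have $|(L-L^{(i)})\xi|\le C\|\xi\|_\infty$. The Davis–Kahan theorem then gives $|\xi-\xi^{(i)}|\le C\|\xi\|_\infty$ in the Euclidean norm. In particular, $\|\xi^{(i)}\|_\infty\le C\|\xi\|_\infty$.

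Conditionally on $\xi^{(i)}$, Bernstein's inequality gives $|(\Delta\xi^{(i)})_i|\le C\delta\|\xi^{(i)}\|_\infty$ with probability at least $1-n^{-2}$. Each row of $\Delta$ has Euclidean norm at most $\delta$. A union bound now gives $\|\Delta\xi\|_\infty\le C\delta\|\xi\|_\infty$. The eigenvector equation becomes
$$(\lambda+O(\delta))\,\xi_i=\lambda\langle\sigma,\xi\rangle\sigma_i+O(\delta\|\xi\|_\infty).$$
Since $\lambda>0$ is fixed, $\|\xi-\sigma\|_\infty\le C\delta$. Enlarging the constant in $\delta$ completes the proof. ∎

## V. Numerical Example

The values in this section come from the formulas of Section III, not from simulation. The relation $\rho=\kappa/(1-2^{1-\kappa})-1$ gives the following reversal scales.

| $\rho$ | $25/7$ | $13/3$ | $161/31$ | $897/127$ |
|---|---|---|---|---|
| Order in gossip steps | $n^4$ | $n^5$ | $n^6$ | $n^8$ |

When $\kappa$ is an even integer, the rate $r$ has a closed form. Take $\rho=25/7$, so that $\varepsilon=7/32$, $\lambda=9/16$, and $\kappa=4$. Taking moments in (1) gives $\mathbb EW^2=9/2$ and $\mathbb EW^3=675/38$. By (2),
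$$J=\frac{8\lambda\,\mathbb EW^3+6(\mathbb EW^2)^2}{16}=\frac{15309}{1216},\qquad r=\frac{J^2}{7/4-\log2}\approx150 .$$
In the limit of Theorem 1, the two communities thus exchange sides about once every $n^3/150$ updates per agent, although their expected opinions never cross.

## References

[1] P. M. DeMarzo, D. Vayanos, and J. Zwiebel, "Persuasion bias, social influence, and unidimensional opinions," *Quart. J. Econ.*, 2003.

[2] C. Musco, I. Ramesh, J. Ugander, and R. T. Witter, "How to quantify polarization in models of opinion dynamics," arXiv:2110.11981.

[3] Y. Xing and K. H. Johansson, "What is the expected transient behavior of opinion evolution for two communities?" arXiv:2304.12495.

[4] Y. Xing and K. H. Johansson, "Transient behavior of gossip opinion dynamics with community structure," arXiv:2205.14784.

[5] L. Becchetti, A. Clementi, P. Manurangsi, E. Natale, F. Pasquale, P. Raghavendra, and L. Trevisan, "Average whenever you meet: Opportunistic protocols for community detection," arXiv:1703.05045.

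[6] S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang, "A phase transition for repeated averages," *Ann. Probab.*, 2022.

[7] P. Caputo, M. Quattropani, and F. Sau, "$L^2$-cutoff for the averaging process on random regular graphs," arXiv:2603.00705.

[8] D. Yao and L. Zhang, "Repeated averaging on random $d$-regular graphs," arXiv:2609.25729.

[9] E. Ben-Naim and P. L. Krapivsky, "Multiscaling in infinite dimensional collision processes," arXiv:cond-mat/9909176.

[10] A. Baldassarri, U. Marini Bettolo Marconi, and A. Puglisi, "Influence of correlations on the velocity statistics of scalar granular gases," *Europhys. Lett.*, 2002.

[11] G. Costantini, U. Marini Bettolo Marconi, and A. Puglisi, "Velocity fluctuations in a one dimensional inelastic Maxwell model," arXiv:0708.2983.

[12] F. Bassetti, L. Ladelli, and D. Matthes, "Central limit theorem for a class of one-dimensional kinetic equations," arXiv:0809.1545.

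[13] C. M. Goldie, "Implicit renewal theory and tails of solutions of random equations," *Ann. Appl. Probab.*, 1991.

[14] P. R. Jelenković and M. Olvera-Cravioto, "Implicit renewal theorem for trees with general weights," *Stochastic Process. Appl.*, 2012, arXiv:1012.2165.

[15] É. Brunet, B. Derrida, A. H. Mueller, and S. Munier, "Phenomenological theory giving the full statistics of the position of fluctuating pulled fronts," *Phys. Rev. E*, 2006.

[16] J. Berestycki, N. Berestycki, and J. Schweinsberg, "The genealogy of branching Brownian motion with absorption," *Ann. Probab.*, 2013.

[17] V. V. Petrov, *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

[18] P. Bougerol and J. Lacroix, *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.

[19] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

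[20] P.-A. Meyer and W. A. Zheng, "Tightness criteria for laws of semimartingales," *Ann. Inst. H. Poincaré Probab. Statist.*, 1984.

[21] T. G. Kurtz, "Equivalence of stochastic equations and martingale problems," in *Stochastic Analysis 2010*. Springer, 2011.

[22] E. Abbe, J. Fan, K. Wang, and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.*, 2020.
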